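# EXACT EXPONENTIAL RATES IN THE $L_p$-CONSISTENCY OF MULTIVARIATE KERNEL DENSITY ESTIMATES, $1<p<\infty$

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $1<p<\infty$. For every density in $L_p$, we find the exact exponential rate at which the probability that a kernel estimate has $L_p$ error above a fixed level tends to zero. The kernel belongs to $L_1\cap L_p$ and satisfies a weak tail condition. The bandwidth matrices need only satisfy $A_n\to0$ and $n|\det A_n|\to\infty$, which for nonnegative kernels is necessary even for weak consistency. Given that the error exceeds the level, it is asymptotically a single translate of the kernel. Under one further condition on the kernel, the rate holds uniformly in the bandwidth matrix. For bounded densities and nonnegative kernels, moderate deviations are also evaluated.

*Key words and phrases:* Density estimation, kernel method, $L_p$-consistency, large deviations, bandwidth matrix.

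## 1. Introduction

The kernel method goes back to Rosenblatt [22] and Parzen [18], and in several dimensions to Cacoullos [4]. Ahmad [1] studied its $L_p$-consistency for a density $f\in L_p(R^m)$ and a scalar bandwidth $a_n\to0$. For finite $p$, his Theorem 1 gives mean consistency if $na_n^m\to\infty$. His Theorem 2 gives strong consistency if the kernel has bounded variation and $\sum_n\exp(-\varepsilon na_n^{2m})<\infty$ for all $\varepsilon>0$.

The two extreme values of $p$ are now well understood. For $p=1$, Devroye [6] proved the equivalence of weak, strong and complete consistency, and Louani [16] found the exact exponential rate. Data-dependent bandwidths are treated by Devroye and Györfi [7]. For $p=\infty$, exact rates are due to Louani [15] and Gao [11], and uniformity in the bandwidth to Einmahl and Mason [10].

For $1<p<\infty$, necessary and sufficient conditions for consistency with scalar bandwidths were studied by Bai and Chen [2]. Exponential upper bounds were given by Pinelis [19] and by Goldenshluger and Lepski [12]. Dümbgen and Fatalov [8] study deviation probabilities by the Laplace method; we know that paper only through its mention in [12]. The closest exact results known to us concern multinomial counts with a growing number of cells: see Quine and Robinson [21] for the chi-square statistic, and Harremoës and Vajda [13] for power divergences. The idea that one overfull cell produces the deviation comes from that work.

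Let $X_1,\dots,X_n$ be independent with distribution $F$ and density $f\in L_p(R^m)$, and let $F_n$ be their empirical measure. Throughout, $1<p<\infty$, $q=p/(p-1)$ and $s=\min(p,2)$. The kernel may take negative values and satisfies

$$k\in L_1\cap L_p,\qquad \int k=1,\qquad (\ln T)\,\|k1_{\{|u|>T\}}\|_p\to0\quad\text{as }T\to\infty. \tag{1.1}$$

The kernels of [1] are bounded densities with $|u|k(u)\to0$. They all satisfy (1.1), since the norm there is then $O(T^{-1/q})$.

For an invertible matrix $A$, let $|A|$ be its operator norm and put $v=|\det A|$. Define

$$k_A(z)=v^{-1}k(A^{-1}z),\qquad \hat f_A=k_A*F_n,\qquad b=\|k_A\|_p=v^{-1/q}\|k\|_p. \tag{1.2}$$

Unless stated otherwise, $A=A_n$ is nonrandom, $\hat f=\hat f_{A_n}$, and the index $n$ is often dropped. Our bandwidth condition is

$$|A_n|\to0,\qquad nv_n\to\infty. \tag{1.3}$$

DEFINITION 1.1. A *window* is a set $y+A[0,1]^m$. Let $Q=Q(A)$ be the supremum of the $F$-probabilities of windows, and put

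$$L=\ln(v^{1/q}/Q),\qquad S_n=S_n(A)=nv^{1/q}L.$$

Our main result, proved in Section 2, is that under (1.1) and (1.3)

$$P[\|\hat f-f\|_p>\varepsilon]=\exp\{-(1+o(1))\,\varepsilon S_n/\|k\|_p\}.$$

For bounded $f$, $S_n\sim p^{-1}nv^{1/q}\ln(1/v)$. By comparison, Theorem 1 of [12] gives an exponent of order $nv^{2/q}$ when $p<2$, and of order $nv^{1/q}$ when $p\ge2$ and $f$ is bounded. We improve the order in both cases, identify the constant, prove the matching lower bound, and allow every $f\in L_p$. Section 2 also treats data-dependent matrices, and Section 3 treats levels that vary with $n$. Nothing new is claimed for $p=1$ or $p=\infty$.

The letter $C$ denotes positive constants that do not depend on $n$.

## 2. $L_p$-consistency

THEOREM 1. *Let $1<p<\infty$ and $f\in L_p$, and assume (1.1) and (1.3). Fix $\varepsilon>0$.*

(i) *We have*

$$\lim_{n\to\infty}S_n^{-1}\ln P[\|\hat f-f\|_p>\varepsilon]=-\varepsilon/\|k\|_p. \tag{2.1}$$

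*Moreover $S_n\ge n^{1/p}$ for large $n$, and $\|\hat f-f\|_p\to0$ with probability one and in the mean.*

(ii) *For every $\delta>0$,*

$$P\Big[\inf_y\big\|\hat f-f-\varepsilon b^{-1}k_A(\cdot-y)\big\|_p>\delta\ \Big|\ \|\hat f-f\|_p>\varepsilon\Big]\to0.$$

Thus a large error looks like the contribution of $\varepsilon nv^{1/q}/\|k\|_p$ observations placed at one point.

The proof needs some preliminary facts and two lemmas. We use three martingale inequalities whose constants depend only on $p$. For real martingale differences $d_i$ (Burkholder [3]),

$$C^{-1}E\Big(\sum d_i^2\Big)^{p/2}\le E\Big|\sum d_i\Big|^p\le CE\Big(\sum d_i^2\Big)^{p/2}, \tag{2.2}$$

$$E\Big|\sum d_i\Big|^p\le C\Big\{E\Big(\sum E_{i-1}d_i^2\Big)^{p/2}+\sum E|d_i|^p\Big\}\qquad(p\ge2). \tag{2.3}$$

For $L_p$-valued martingale differences (Pisier [20]),

$$E\Big\|\sum d_i\Big\|_p^s\le C\sum E\|d_i\|_p^s. \tag{2.4}$$

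Assume (1.3). A fixed ball of probability at least $1/2$ is covered by $C/v$ windows. Each window $B$ satisfies $F(B)\le v^{1/q}\|f1_B\|_p$, and the last norm tends to zero uniformly in $B$. Hence, for large $n$,

$$v/C\le Q=o(v^{1/q}),\qquad L\to\infty,\qquad L\le C\ln n,\qquad S_n\ge n^{1/p}. \tag{2.5}$$

Put $\xi=\hat f-E\hat f$ and $\mu_n=(E\|\xi\|_p^p)^{1/p}$. Then

$$\|E\hat f-f\|_p\le\int|k(u)|\,\|f(\cdot-Au)-f\|_p\,du\to0,\qquad \mu_n\le C(nv)^{1/s-1}\to0. \tag{2.6}$$

For $p\le2$ the bound on $\mu_n$ follows from (2.4). For $p>2$, apply (2.3) at each point, integrate, and use $\|k_A^2*f\|_{p/2}\le v^{-1}\|k\|_2^2\|f\|_{p/2}$.

Let $\ell(w)=(1+w)\ln(1+w)-w$ for $w\ge-1$. The relative entropy of a probability measure $dG=g\,dF$ is $D(G)=\int\ell(g-1)\,dF$. Define

$$\rho(r)=\sup\{\|k_A*(G-F)\|_p:\ D(G)\le r\},\qquad t(x)=\inf\{t:\ P[\|\xi\|_p>t]\le e^{-x}\}.$$

Mixing $G$ with $F$ shows that $\rho(\theta r)\ge\theta\rho(r)$ for $0\le\theta\le1$.

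The first lemma is a finite-sample form of Sanov's theorem. Its method, which is to condition on the rare event and decompose the entropy, is that of Csiszár [5], Marton [14], and Dupuis and Ellis [9].

LEMMA 1. *Put $\Delta(x)=C_p(\mu_n+bx^{1/s}/n)$, where $C_p$ is a sufficiently large constant depending only on $p$. The following hold for all $n$ and $A$.*

(i) *Let $P'$ be a law of $(X_1,\dots,X_n)$ with relative entropy $H\le x$ with respect to $P=F^n$. Let $G_i$ be the $P'$-conditional law of $X_i$ given $X_1,\dots,X_{i-1}$, and let $\bar G=n^{-1}\sum G_i$. Then*

$$E'D(\bar G)\le H/n,\qquad E'\|k_A*(F_n-\bar G)\|_p\le\Delta(x).$$

(ii) *If $0<\eta<1/2$ and $x\ge1/\eta$, then*

$$|t(x)-\rho(x/n)|\le2\eta\rho(x/n)+2\Delta(x)/\eta.$$

PROOF. (i) The chain rule gives $\sum E'D(G_i)=H$. The first assertion follows by convexity.

Put $\zeta_i=k_A(\cdot-X_i)-k_A*f$, so that $\|\zeta_i\|_p\le2b$. Let $g_i=dG_i/dF$, and let $I_i$ be the indicator of $\{g_i(X_i)\le8\}$. Then

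$$nk_A*(F_n-\bar G)=\sum(\zeta_i-E'_{i-1}\zeta_i)=Z_1+Z_2,$$

where $Z_1$ and $Z_2$ are the corresponding martingales formed from $I_i\zeta_i$ and $(1-I_i)\zeta_i$.

Since $\ell(g-1)\ge g$ for $g>8$, we have $\sum P'[I_i=0]\le H$. By (2.4), $E'\|Z_2\|_p\le Cbx^{1/s}$.

To treat $Z_1$, fix $z$ and write $Y_i=\zeta_i(z)$, $V=\sum Y_i^2$ and $V'=\sum I_iY_i^2$. For every Borel $\chi\ge0$ with $\chi(0)=0$,

$$E'_{i-1}\chi(I_iY_i)\le8E\chi(Y_1). \tag{2.7}$$

We claim that $E'|Z_1(z)|^p\le CEV^{p/2}$. If $p\ge2$, then (2.3) and (2.7) give

$$E'|Z_1(z)|^p\le C\{(nEY_1^2)^{p/2}+nE|Y_1|^p\}\le CEV^{p/2}.$$

If $p<2$, then (2.2) and (2.7) give

$$E'|Z_1(z)|^p\le CE'(V')^{p/2}+C(\sqrt n\,E|Y_1|)^p.$$

Here $\sqrt n\,E|Y_1|\le EV^{1/2}\le(EV^{p/2})^{1/p}$ by Jensen's inequality. For $\lambda>0$ put $a=E(1-e^{-\lambda Y_1^2})$. Subadditivity and (2.7) yield

$$E'(1-e^{-\lambda V'})\le\min(1,8na)\le16\{1-(1-a)^n\}=16E(1-e^{-\lambda V}).$$

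Integration against $\lambda^{-1-p/2}d\lambda$ gives $E'(V')^{p/2}\le16EV^{p/2}$, which proves the claim.

By (2.2), $EV^{p/2}\le Cn^pE|\xi(z)|^p$. Integrating over $z$ gives $E'\|Z_1\|_p\le Cn\mu_n$, and (i) follows.

(ii) Write $\Delta=\Delta(x)$. First let $r=x/\{(1-\eta)n\}$ and $\mathcal E=\{\|\xi\|_p>\rho(r)+\Delta/\eta\}$. Suppose that $P(\mathcal E)>e^{-x}$. Then $P'=P(\cdot\mid\mathcal E)$ has $H<x$. By (i) and Markov's inequality,

$$P'[D(\bar G)>r]<1-\eta,\qquad P'[\|k_A*(F_n-\bar G)\|_p>\Delta/\eta]\le\eta.$$

With positive $P'$-probability neither event occurs, and then $\|\xi\|_p\le\rho(r)+\Delta/\eta$. This contradicts $P'(\mathcal E)=1$. Hence $t(x)\le\rho(r)+\Delta/\eta\le(1+2\eta)\rho(x/n)+\Delta/\eta$.

Next let $r=(1-2\eta)x/n$. Choose $G$ with $D(G)\le r$ and $\|k_A*(G-F)\|_p\ge\rho(r)-\Delta$, and take $P'=G^n$. By (i), the event $\mathcal E=\{\|\xi\|_p\ge\rho(r)-2\Delta/\eta\}$ has $P'(\mathcal E)\ge1-\eta$. The data processing inequality gives

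$$nr\ge P'(\mathcal E)\ln(1/P(\mathcal E))-\ln2.$$

Since $\eta x>\ln2$, it follows that $P(\mathcal E)>e^{-x}$. Hence $t(x)\ge(1-2\eta)\rho(x/n)-2\Delta/\eta$. ∎

Two constructions will supply lower bounds for $\rho$. First, let $w\ge-1$ be bounded with $\alpha=\int w\,dF>-1$, and put $dF^w=(1+w)dF/(1+\alpha)$. Using $\ln(1+\alpha)\ge\alpha/(1+\alpha)$ and $\|k_A*f\|_p\le C$, we obtain

$$D(F^w)\le\frac{\int\ell(w)\,dF}{1+\alpha},\qquad \|k_A*(F^w-F)\|_p\ge\frac{\|k_A*(wf)\|_p-C|\alpha|}{1+\alpha}. \tag{2.8}$$

Second, given $\eta>0$, choose an integer $J$ such that $\|k(\cdot-u)-k\|_p\le\eta\|k\|_p$ for $u\in[0,1/J]^m$. Subdividing a window of probability at least $Q/2$, we find a set $B=y+A[0,1/J]^m$ whose probability $\pi=F(B)$ lies in $[Q/(2J^m),Q]$. For $h=1_B/\pi$ and all $\alpha\ge0$,

$$\int\ell(\alpha h)\,dF\le\alpha\ln(1+\alpha/\pi),\qquad (1-\eta)b\le\|k_A*(hf)\|_p\le b. \tag{2.9}$$

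The last two inequalities hold because $k_A*(hf)$ is an average of translates of $k_A$, each within $\eta b$ of $k_A(\cdot-y)$.

LEMMA 2. *Assume (1.1) and (1.3). Fix $c>0$ and put $r=cv^{1/q}L$. For $\|\psi\|_q\le1$, let $\varphi(y)=\int\psi(z)k_A(z-y)\,dz$. Then, uniformly in $\psi$ and in $G$ with $D(G)\le r$,*

$$\int\varphi\,d(G-F)\le cv^{1/q}\sup\varphi^++o(1). \tag{2.10}$$

*Furthermore, $\rho(r)\to c\|k\|_p$.*

PROOF. Note that $|\varphi|\le b$ and $\|\varphi\|_q\le\|k\|_1$. Fix $0<\eta<1$ and put

$$\delta=\eta^2/L,\qquad \Omega=\{|\varphi|>\delta b\},\qquad T=e^{\eta L/(2m)}.$$

We first show that few windows cover $\Omega$. The function $\psi_0=v^{1/q}\psi(A\,\cdot)$ satisfies $\|\psi_0\|_q\le1$, and

$$\varphi(Ay)=v^{-1/q}\int\psi_0(y+u)k(u)\,du.$$

By (1.1), $\|k1_{\{|u|>T\}}\|_p\le\delta\|k\|_p/2$ for large $n$. Suppose that $\Omega$ meets $A(j+[0,1]^m)$, where $j\in Z^m$. Hölder's inequality then shows that the integral of $|\psi_0|^q$ over $j+[-T,T+1]^m$ exceeds $(\delta/2)^q$. No point lies in more than $(2T+2)^m$ of these cubes. The number of such $j$ is therefore at most $(2T+2)^m(2/\delta)^q$, which is less than $e^{\eta L}$ for large $n$. Thus

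$$F(\Omega)\le e^{\eta L}Q=v^{1/q}e^{-(1-\eta)L}. \tag{2.11}$$

For bounded $\chi$, Young's inequality $g\chi\le\ell(g-1)+e^\chi-1$ gives

$$\int\chi\,dG\le D(G)+\int(e^\chi-1)\,dF. \tag{2.12}$$

Take $\chi=(1-\eta)L1_\Omega$ to bound $G(\Omega)$. By (2.11),

$$\int_\Omega\varphi\,d(G-F)\le G(\Omega)\sup\varphi^++bF(\Omega)\le\frac{cL+1}{(1-\eta)L}\,v^{1/q}\sup\varphi^++o(1).$$

Next take $\chi=L\varphi1_{\Omega^c}/(\eta b)$. Then $|\chi|\le\eta$, so $e^\chi-1-\chi\le\eta|\chi|$. Now (2.12) gives

$$\int_{\Omega^c}\varphi\,d(G-F)\le\frac{\eta br}{L}+\eta\int|\varphi|\,dF\le\eta\,(c\|k\|_p+\|k\|_1\|f\|_p).$$

Add the last two bounds. Since $v^{1/q}\sup\varphi^+\le\|k\|_p$ and $\eta$ is arbitrary, (2.10) follows. By duality, $\limsup\rho(r)\le c\|k\|_p$.

For the converse, take $w=\alpha h$ with $\alpha=c'v^{1/q}$ and $0<c'<c$. By (2.8) and (2.9), $D(F^w)\le\alpha(L+O(1))\le r$ for large $n$. The same inequalities give $\liminf\rho(r)\ge(1-\eta)c'\|k\|_p$. Let $c'\uparrow c$ and $\eta\downarrow0$. ∎

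PROOF OF THEOREM 1. (i) Let $x=cS_n$ with $c>0$ fixed. By (2.5),

$$bx^{1/s}/n=c\|k\|_pLx^{1/s-1}\to0.$$

With (2.6), this gives $\Delta(x)\to0$. Lemmas 1 and 2 now show that $t(cS_n)\to c\|k\|_p$.

The bias tends to zero. Hence, for large $n$, $P[\|\hat f-f\|_p>\varepsilon]$ is at most $e^{-cS_n}$ if $c\|k\|_p<\varepsilon$, and at least $e^{-cS_n}$ if $c\|k\|_p>\varepsilon$. This proves (2.1). The other assertions follow from (2.5), (2.6) and the Borel–Cantelli lemma.

(ii) Put $c=\varepsilon/\|k\|_p$ and let $P'$ be the conditional law. Its relative entropy is $(c+o(1))S_n$ by (i). Lemma 1(i) and (2.6) give

$$E'\|\hat f-f-k_A*(\bar G-F)\|_p\to0. \tag{2.13}$$

Lemma 1(i) also shows that $\gamma_n=nD(\bar G)/S_n$ satisfies $E'\gamma_n\le c+o(1)$. Under $P'$ the error exceeds $\varepsilon$, so (2.13) and Lemma 2 imply that $P'[\gamma_n\le c']\to0$ for each $c'<c$. These two facts force $\gamma_n\to c$ in $P'$-probability.

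Choose $\psi$ with $\|\psi\|_q=1$ and $\int\psi(\hat f-f)=\|\hat f-f\|_p$. Apply (2.10) to $\bar G$, with constants decreasing to $c$. Together with (2.13), this yields

$$\varepsilon<\|\hat f-f\|_p\le\varepsilon b^{-1}\sup\varphi^++o_{P'}(1).$$

Since $\varphi\le b$, we conclude that $\|\hat f-f\|_p\to\varepsilon$ and $b^{-1}\sup\varphi\to1$ in $P'$-probability. Testing against $\psi$ now shows that

$$\sup_y\Big\|\frac{\hat f-f}{\|\hat f-f\|_p}+\frac{k_A(\cdot-y)}{b}\Big\|_p\to2$$

in $P'$-probability. Both summands are unit vectors, so (ii) follows from the uniform convexity of $L_p$. ∎

For uniformity in the bandwidth we use the norm

$$\|\kappa\|_W=\sum_{j\in Z^m}\|\kappa1_{j+[0,1)^m}\|_p.$$

It is finite, for example, if $\kappa\in L_p$ has compact support, or if $|\kappa(u)|\le C(1+|u|)^{-\beta}$ with $\beta>m$.

THEOREM 2. *Let $1<p<\infty$ and $f\in L_p$, and assume (1.1) and $\|k\|_W<\infty$.*

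(i) *Let $\mathcal A_n$ be nonempty sets of invertible matrices with $\sup_{\mathcal A_n}|A|\to0$ and $n\inf_{\mathcal A_n}|\det A|\to\infty$. Then, for every $\varepsilon>0$,*

$$\ln P\Big[\sup_{A\in\mathcal A_n}\|\hat f_A-f\|_p>\varepsilon\Big]\sim-\frac{\varepsilon}{\|k\|_p}\inf_{A\in\mathcal A_n}S_n(A).$$

(ii) *If $A_n$ are random matrices, depending on the data in any way, and (1.3) holds with probability one, then $\|\hat f_{A_n}-f\|_p\to0$ with probability one.*

PROOF. (i) The supremum is measurable because $A\mapsto\hat f_A$ is continuous into $L_p$. Relation (2.1) holds along every sequence $A_n\in\mathcal A_n$, and hence uniformly over $\mathcal A_n$. This gives the lower bound on the probability.

For the upper bound, let $U=2^{-m}1_{[-1,1]^m}$. We claim that for every sample, every $A$ and every $\kappa$,

$$\|\kappa_A*F_n\|_p\le4^m\|\kappa\|_W\|U_A*F_n\|_p. \tag{2.14}$$

By a change of variables we may take $A=I$. Put $\pi_i=F_n(i+[0,1)^m)$. Suppose first that $\kappa$ is supported in $j+[0,1)^m$. The observations in cube $i$ contribute to $\kappa*F_n$ a function of norm at most $\pi_i\|\kappa\|_p$, supported in $i+j+[0,2)^m$. Each point lies in at most $2^m$ of these supports, so

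$$\|\kappa*F_n\|_p\le2^m\|\kappa\|_p\Big(\sum\pi_i^p\Big)^{1/p}.$$

Also $U*F_n\ge2^{-m}\pi_i$ on cube $i$. Summing over $j$ proves (2.14).

Next, $\|k_B-k\|_W\to0$ as the matrix $B$ tends to $I$. Indeed, this is clear for continuous functions with compact support. Such functions are dense for $\|\cdot\|_W$, and the maps $\kappa\mapsto\kappa_B$ are uniformly bounded in this norm for $|B-I|\le1/2$.

Fix $0<\delta<\varepsilon$ and put $\varepsilon'=\varepsilon\|U\|_p/\|k\|_p$. Choose $0<\gamma<1/2$ such that

$$4^m\|k_B-k\|_W(\|f\|_p+\varepsilon')\le\delta\qquad\text{whenever }|B-I|\le\gamma.$$

For large $n$, every $A\in\mathcal A_n$ has $|A|\le1$ and $|A^{-1}|\le|A|^{m-1}/|\det A|\le n$. Take a $\gamma/n$-net $\mathcal N\subset\mathcal A_n$ with at most $(3n/\gamma)^{m^2}$ elements. Each member of $\mathcal A_n$ then has the form $AB$ with $A\in\mathcal N$ and $|B-I|\le\gamma$, and $k_{AB}=(k_B)_A$.

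By (2.14), the event in (i) implies that, for some $A\in\mathcal N$,

$$\|\hat f_A-f\|_p>\varepsilon-\delta\qquad\text{or}\qquad\|U_A*F_n-f\|_p>\varepsilon'.$$

Apply the uniform form of (2.1) to $k$ and to $U$. The probability is at most

$$2(3n/\gamma)^{m^2}\exp\Big\{-\Big(\frac{\varepsilon-\delta}{\|k\|_p}-o(1)\Big)\inf_{\mathcal A_n}S_n(A)\Big\}.$$

The polynomial factor is negligible by (2.5). Let $\delta\downarrow0$.

(ii) Put $\tau_n=|A_n|+(nv_n)^{-1}$. Choose increasing integers $n_j$ with $P[\sup_{n\ge n_j}\tau_n>1/j]\le2^{-j}$. For $n_j\le n<n_{j+1}$ let $\delta_n=\max(1/j,\,2n^{-1/(m+1)})$. With probability one, $A_n$ eventually belongs to the nonempty set

$$\mathcal A_n=\{A:\ |A|+(n|\det A|)^{-1}\le\delta_n\}.$$

Now use (i) and the Borel–Cantelli lemma. ∎

The next remark shows that (1.3) cannot be weakened when $k\ge0$. For scalar bandwidths it follows from Devroye [6].

*Remark 1.* Let $k$ be a density satisfying (1.1), and let $A_n$ be nonrandom. If $\|\hat f-f\|_p\to0$ in probability, then (1.3) holds. Thus weak consistency at one density implies (2.1) at every density in $L_p$.

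PROOF. Both $\hat f$ and $f$ are densities. Hence, for every ball $B$,

$$\|\hat f-f\|_1\le2\,\mathrm{vol}(B)^{1/q}\|\hat f-f\|_p+2F(B^c).$$

The left side is at most $2$, so $E\|\hat f-f\|_1\to0$. Therefore $\|k_A*f-f\|_1\to0$ and $E\|\xi\|_1\to0$.

The first limit shows that the characteristic function of $k$, evaluated at $A^{\top}u$, tends to $1$ for all $u$ near $0$. This function is bounded away from $1$ outside every neighborhood of $0$. Hence $A\to0$.

Choose $\delta>0$ such that $\kappa=1_{\{k\ge\delta\}}$ has positive integral. The probability that $\max_ik_A(z-X_i)\ge\delta/v$ is at least $\frac12\min\{1,nv\,\kappa_A*f(z)\}$. The Marcinkiewicz–Zygmund inequality, which is (2.2) for independent summands and holds also with exponent $1$, gives

$$CnE|\xi(z)|\ge E\max_ik_A(z-X_i)-k_A*f(z).$$

Consequently

$$CE\|\xi\|_1\ge\frac\delta2\int\min\{(nv)^{-1},\kappa_A*f\}-\frac1n.$$

Since $\kappa_A*f\to f\int\kappa$ in $L_1$, we must have $nv\to\infty$. ∎

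*Remark 2.* The rate depends on $f$ only through its heaviest window. Suppose that $f(z)$ is of exact order $|z|^{-\beta}$ near $0$ and bounded elsewhere, with $0\le\beta<m/p$. If $A=a_nI$, then $Q$ is of order $a_n^{m-\beta}$, and

$$S_n\sim(m/p-\beta)\,na_n^{m/q}\ln(1/a_n).$$

## 3. Rates of convergence

We now evaluate $t(x)$, the smallest bound on $\|\hat f-E\hat f\|_p$ that holds with probability at least $1-e^{-x}$. Assume (1.1) and (1.3), and let $x=x_n\to\infty$ with $r=x/n\to0$.

We begin by showing that the second term of $\Delta(x)$ is negligible. Fix $K>0$. In (2.9) take $\eta=1/2$ and $\alpha=Kx^{1/s}/n$, so that $\alpha\to0$. Since $\ln(1+y)\le Cy^{s-1}$ and $n\pi\to\infty$,

$$nD(F^{\alpha h})\le CK^sx(n\pi)^{1-s}\le x$$

for large $n$. By (2.8), $\rho(r)\ge\alpha b/4$ for large $n$. As $K$ is arbitrary, $bx^{1/s}/n=o(\rho(r))$. Lemma 1(ii) therefore gives

$$t(x)\sim\rho(r)\ \text{ if }\rho(r)/\mu_n\to\infty,\qquad t(x)=O(\mu_n)\ \text{ if }\rho(r)=O(\mu_n). \tag{3.1}$$

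It remains to evaluate $\rho(r)$. We do so when $k\ge0$ and $M=\operatorname{ess\,sup}f<\infty$.

For $p\ge2$, let $N$ be the norm of $w\mapsto k*w$ from $L_2$ to $L_p$, which is finite by Young's inequality. Put

$$\Psi(y)=\sup\Big\{\|k*w\|_p:\ w\ge-1,\ \int\ell(w(u))\,du\le y\Big\}.$$

For $p<2$, put

$$\sigma=\sup\Big\{\|wf\|_p:\ \int w\,dF=0,\ \int w^2dF\le1\Big\},\qquad \Lambda=\ln\frac{\max(r,v^{2/q})}{v}.$$

Here $0<\sigma\le\max(1,\sqrt M)$, by interpolation between $L_1$ and $L_2$. Also $\Lambda\to\infty$, because $q>2$.

THEOREM 3. *Assume (1.1) and (1.3), and let $k\ge0$ and $f$ be bounded. Let $x\to\infty$ and $r=x/n\to0$. Define $\Gamma$ as follows.*

(i) *If $2\le p<\infty$, let $\Gamma=Mv^{1/p}\Psi(r/(Mv))$.*

(ii) *If $1<p<2$, let*

$$\Gamma=\max_{0\le\theta\le1}\Big\{\big(\sigma\sqrt{2\theta r}\big)^p+\big((1-\theta)br/\Lambda\big)^p\Big\}^{1/p}.$$

*Then $t(x)\sim\Gamma$ if $\Gamma/\mu_n\to\infty$, and $t(x)=O(\mu_n)$ if $\Gamma=O(\mu_n)$. In case* (i),

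$$\Psi(y)\sim N\sqrt{2y}\quad(y\to0),\qquad \Psi(y)\sim\|k\|_p\,y/\ln y\quad(y\to\infty). \tag{3.2}$$

PROOF. By (3.1), it suffices to prove (3.2) and $\rho(r)\sim\Gamma$. Given $0<\eta<1$ and $T>e$, split any $w\ge-1$ as $w_1+w_2+w_3$, according as $w\le\eta$, $\eta<w\le T$, or $w>T$. From $\ell''(w)=1/(1+w)$ and $\ell(w)\ge w\ln w-w$ for $w>0$, we get

$$w_1^2\le2(1+\eta)\ell(w_1),\qquad w_2+w_3\le C_\eta\ell(w),\qquad w_3\le\frac{\ell(w_3)}{\ln T-1}. \tag{3.3}$$

(i) By (3.3),

$$\Psi(y)\le N\sqrt{2(1+\eta)y}+C_\eta y.$$

For large $y$, take $T=y^{1-\eta}$ and use $\|w_2\|_p\le T^{1/q}\|w_2\|_1^{1/p}$. This gives

$$\Psi(y)\le C\sqrt y+C_\eta y^{1-\eta/q}+\frac{\|k\|_p\,y}{(1-\eta)\ln y-1}.$$

These are the upper bounds in (3.2). Moreover $\Psi$ is nondecreasing and $\Psi(\theta y)\ge\theta\Psi(y)$ for $0\le\theta\le1$, so $\Psi$ is continuous on $(0,\infty)$.

Let $y_n>0$ converge in $[0,\infty]$, and let $\eta>0$. We claim that there are a fixed bounded function $w_0$ with compact support, numbers $c_n>0$, and $\theta<1$ such that, for large $n$,

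$$c_nw_0\ge-1,\qquad \int\ell(c_nw_0)\le\theta y_n,\qquad c_n\|k*w_0\|_p\ge(1-\eta)\Psi(y_n). \tag{3.4}$$

There are three cases.

- If $y_n\to0$, take $c_n=\sqrt{2y_n}$, and choose $w_0$ with $\|w_0\|_2<1$ and $\|k*w_0\|_p$ close to $N$.
- If $y_n\to\infty$, take $c_n=y_n/\ln y_n$ and $w_0=\theta'J^m1_{[0,1/J]^m}$, with $J$ large and $\theta'<1$ close to $1$.
- If $y_n\to y\in(0,\infty)$, take $c_n=1$ and $w_0=\theta'w1_{\{|u|\le J,\ w\le J\}}$, where $w$ nearly attains $\Psi(y)$ and $J,\theta'$ are as before. By (3.3), the truncation error tends to zero in $L_2+L_1$ as $J\to\infty$.

The first two choices also give the lower bounds in (3.2).

Now put $y_n=r/(Mv)$. If $dG=g\,dF$ and $D(G)\le r$, let $w(u)=(g(Au)-1)f(Au)/M$. Then $w\ge-1$, and convexity of $\ell$ gives $\int\ell(w)\le y_n$. Since $\|k_A*(G-F)\|_p=Mv^{1/p}\|k*w\|_p$, we obtain $\rho(r)\le\Gamma$.

For the converse we may pass to a subsequence along which $y_n$ converges in $[0,\infty]$, and use (3.4). In all three cases $vc_n\to0$. Let $B_0$ be a ball containing the support of $w_0$. By continuity of translation,

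$$\int\!\!\int_{B_0}|f(z+Au)-f(z)|\,du\,dz\to0.$$

Every set $\{f>M-\delta\}$ has positive measure. Hence there are points $z_n$ with $\int_{B_0}|f(z_n+Au)-M|\,du\to0$.

Put $w(z)=c_nw_0(A^{-1}(z-z_n))$. Then $\int\ell(w)\,dF\le\theta r$ and $\int w\,dF=O(vc_n)$, while

$$\|k_A*(wf)\|_p=v^{1/p}c_n\{M\|k*w_0\|_p+o(1)\}.$$

By (2.8), $\rho(r)\ge(1-\eta-o(1))\Gamma$. This proves (i).

(ii) Note that $\sqrt r=O(\Gamma)$, $r=o(\Gamma)$ and $br/\Lambda\le\Gamma$. We first show that if $\|u_1\|_2=O(\Gamma)$, $\|u_3\|_1=o(\Gamma)$, and both functions have $L_p$ norm $O(\Gamma)$, then

$$\|u_1+u_3\|_p^p=\|u_1\|_p^p+\|u_3\|_p^p+o(\Gamma^p). \tag{3.5}$$

Since $1<p<2$, we have the pointwise bound

$$\big||u_1+u_3|^p-|u_1|^p-|u_3|^p\big|\le C|u_1|^{p-1}|u_3|.$$

The integral of the right side is at most $C\|u_1\|_2^{p-1}\|u_3\|_{2/(3-p)}$. As $1<2/(3-p)<p$, interpolation shows that the last norm is $o(\Gamma)$. This proves (3.5).

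Let $D(G)\le r$. Split $w=dG/dF-1$ with $T=e^{(1-\eta)\Lambda}$, and put $u_j=k_A*(w_jf)$. Define $\theta\in[0,1]$ by $\int\ell(w_1)\,dF=\theta r$. By (3.3), $\int w_1dF=-\int(w_2+w_3)dF=O(r)$. Using (3.3) and $\|k\|_1=1$, we obtain, uniformly in $G$,

$$\|u_1\|_p\le\sigma\sqrt{2(1+\eta)\theta r}+O(r),\qquad \|u_1\|_2=O(\sqrt r),$$

$$\|u_3\|_p\le\frac{(1-\theta)br}{(1-\eta)\Lambda-1},\qquad \|u_3\|_1=O(r),\qquad \|u_2\|_p\le C_\eta T^{1/q}r^{1/p}.$$

If $r\ge v^{2/q}$, then $T^{1/q}r^{1/p}=e^{-\eta\Lambda/q}rv^{-1/q}$. Otherwise $T^{1/q}r^{1/p}\le e^{-\eta\Lambda/q}\sqrt r$. In both cases $\|u_2\|_p=o(\Gamma)$. Apply (3.5) and let $\eta\downarrow0$ to get $\limsup\rho(r)/\Gamma\le1$.

For the converse, let $\theta=\theta_n$ attain the maximum defining $\Gamma$. Choose a bounded $w_0$ with $\int w_0dF=0$, $\int w_0^2dF\le1$ and $\|w_0f\|_p\ge(1-\eta)\sigma$. With $B$ and $h$ as in (2.9), put

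$$w=(1-\eta)\big\{\sqrt{2\theta r}\,w_01_{B^c}+\alpha h\big\},\qquad \alpha=(1-\theta)r/\Lambda.$$

By (2.5), $\alpha/\pi\le Ce^\Lambda$. Hence

$$\int\ell(w)\,dF\le(1-\eta)\{\theta r(1+o(1))+\alpha(\Lambda+O(1))\}=(1-\eta+o(1))r.$$

Also $\int w\,dF=O(\pi\sqrt r+r)$, which is both $o(1)$ and $o(\Gamma)$. Thus $D(F^w)\le r$ for large $n$.

Finally, $k_A*(w_01_{B^c}f)\to w_0f$ in $L_p$ and in $L_2$. Apply (3.5) to the two terms of $k_A*(wf)$, and use (2.8) and (2.9). This gives $\liminf\rho(r)/\Gamma\ge(1-\eta)^2$. Let $\eta\downarrow0$. ∎

We close by locating the change from Gaussian behavior to that of Theorem 1, under the conditions of Theorem 3 and at levels large compared with $\mu_n$. For $p\ge2$ it occurs at errors of order $v^{1/p}$. For $p<2$ it occurs at errors of order $v^{1/q}\ln(1/v)$, where a diffuse Gaussian deviation and a single peak share the entropy in the proportions $\theta$ and $1-\theta$. This competition is analogous to the one found by Nagaev [17] for sums with stretched exponential tails.

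## References

[1] Ahmad, I. A. (1982). $L_p$-consistency of multivariate density estimates, *Ann. Inst. Statist. Math.*, **34**, A, 457–466.

[2] Bai, Z. D. and Chen, X. R. (1987). Necessary and sufficient conditions for the convergence of integrated and mean-integrated $p$-th order error of the kernel density estimates, Technical Report, Center for Multivariate Analysis, University of Pittsburgh.

[3] Burkholder, D. L. (1973). Distribution function inequalities for martingales, *Ann. Probab.*, **1**, 19–42.

[4] Cacoullos, T. (1966). Estimation of a multivariate density, *Ann. Inst. Statist. Math.*, **18**, 179–189.

[5] Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem, *Ann. Probab.*, **12**, 768–793.

[6] Devroye, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates, *Ann. Statist.*, **11**, 896–904.

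[7] Devroye, L. and Györfi, L. (1985). *Nonparametric Density Estimation: The $L_1$ View*, Wiley.

[8] Dümbgen, L. and Fatalov, V. (2002). Asymptotics of the rate of convergence for nonparametric density estimators: a new approach based on the Laplace method, *Math. Methods Statist.*, **11**, 465–476.

[9] Dupuis, P. and Ellis, R. S. (1997). *A Weak Convergence Approach to the Theory of Large Deviations*, Wiley.

[10] Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators, *Ann. Statist.*, **33**, 1380–1403.

[11] Gao, F. (2003). Moderate deviations and large deviations for kernel density estimators, *J. Theoret. Probab.*, **16**, 401–418.

[12] Goldenshluger, A. and Lepski, O. (2011). Uniform bounds for norms of sums of independent random functions, *Ann. Probab.*, **39**, 2318–2384.

[13] Harremoës, P. and Vajda, I. (2010). On Bahadur efficiency of power divergence statistics, arXiv:1002.1493.

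[14] Marton, K. (1986). A simple proof of the blowing-up lemma, *IEEE Trans. Inform. Theory*, **32**, 445–446.

[15] Louani, D. (1998). Large deviations limit theorems for the kernel density estimator, *Scand. J. Statist.*, **25**, 243–253.

[16] Louani, D. (2000). Large deviations for the $L_1$-distance in kernel density estimation, *J. Statist. Plann. Inference*, **90**, 177–182.

[17] Nagaev, A. V. (1969). Integral limit theorems taking large deviations into account when Cramér's condition does not hold, I, *Theory Probab. Appl.*, **14**, 51–64.

[18] Parzen, E. (1962). On estimation of a probability density function and mode, *Ann. Math. Statist.*, **33**, 1065–1076.

[19] Pinelis, I. F. (1990). Inequalities for distributions of sums of independent random vectors and their application to estimating a density, *Theory Probab. Appl.*, **35**, 605–607.

[20] Pisier, G. (1975). Martingales with values in uniformly convex spaces, *Israel J. Math.*, **20**, 326–350.

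[21] Quine, M. P. and Robinson, J. (1985). Efficiencies of chi-square and likelihood ratio goodness-of-fit tests, *Ann. Statist.*, **13**, 727–742.

[22] Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function, *Ann. Math. Statist.*, **27**, 832–837.
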